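# Pruning Every Wrong Label: The Star Number and the Cost of Confident Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank Pruning (Northcutt, Wu and Chuang, 2017) deletes training examples so that the remaining labels are correct. Its guarantee presupposes a classifier that already ranks every positive above every negative. We ask what cleaning costs when only the noisy sample and a hypothesis class containing the target are given. How many correctly labeled examples must be sacrificed so that, with probability $1-\delta$, no mislabeled example survives?

Let $\sigma$ be the star number of the class, let $\rho_0,\rho_1$ be the noise rates, and put $M=\sigma\ln(1/\delta)/(1-\rho_0-\rho_1)^2$. We prove that $M^{1+o(1)}$ examples suffice, whatever the sample size $n$. For noise rates bounded away from zero and small $\delta$, $\Omega(\min\{n,M\})$ are necessary for every class with $\sigma\ge2$. The standard disagreement-based method can lose $\Omega(\sigma^2)$ examples. Our rule combines the exponential mechanism with the spread lemma from the theory of sunflowers. It is not computationally efficient.

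## 1 Introduction

A student inherits a deck of flash cards on which some answers were miscopied at random. She knows the general form of the rule being taught, but not the rule, and there is nobody to ask. She must pass the deck to a classmate who believes everything he reads. Can she throw cards away so that (1) no wrong card remains, (2) the number of good cards lost does not grow with the deck, and (3) she needs only rough bounds on the copying error rates?

This is the exact form of *learning with confident examples*, the principle that Northcutt et al. (2017) proposed for $\tilde P\tilde N$ learning, that is, binary classification with class-conditional label noise. They show that Rank Pruning removes precisely the mislabeled examples if the noise rates are known, the sample is infinite, and the fitted score *range separates* the classes. Each condition matters. A score fitted to noisy labels need not separate the classes. Even when it does, a pruning budget computed from the noise rates misses the realized number of errors by order $\sqrt n$.

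We show that range separability can be learned on all but a bounded number of examples, and we determine that number up to a subpolynomial factor. An accurate classifier is not enough for this. It still makes a few mistakes, and we must find a small set that contains all of them.

### 1.1 Related Work

#### 1.1.1 Pruning

Confident Learning (Northcutt, Jiang and Chuang, 2021) extends Rank Pruning to many classes. It finds label errors exactly under conditions on the error of the predicted probabilities at every example. We assume no predicted probabilities. To our knowledge, the least number of examples lost in exact cleaning has not been studied.

#### 1.1.2 Selective Classification and Active Learning

The closest problem is classification that may abstain but must not err (Rivest and Sloan, 1988; El-Yaniv and Wiener, 2010). Without noise, its optimal abstention rate is governed by the star number $\sigma$ (Hanneke and Yang, 2015; Hanneke, 2016).

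With noise, the standard method abstains wherever two nearly optimal hypotheses disagree (Wiener and El-Yaniv, 2015; Gelbhart and El-Yaniv, 2019). Used for pruning, with the localized confidence bounds of active learning (Hanneke, 2014), it loses about $\sigma d$ examples up to logarithms at a fixed symmetric noise rate. Here $d\le\sigma$ is the VC dimension. We remove the factor $d$, which that method cannot do.

Hanneke and Yang (2015) obtain query bounds nearly linear in $\sigma$ for noisy active learning by requesting many labels near one point. In our problem each example comes with one label and no more can be requested. Pruning can also be read as converting errors into erasures. For linear codes, Hązła, Samorodnitsky and Sberlo (2021) relate the two kinds of decoding. Our classes are arbitrary.

### 1.2 Contributions

In this paper, we:

- Give a rule, Star Pruning, that removes every mislabeled example and only $M^{1+o(1)}$ others (Theorem 6).
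- Prove a lower bound for every class that matches jointly in the star number, the confidence and the noise gap, up to the factor $M^{o(1)}$ (Theorem 9).
- Show that disagreement-based pruning can be quadratically worse (Proposition 10).
- Extend the guarantee to unknown noise rates and to abstention on new examples (Corollaries 7 and 8).

## 2 Framing the Exact Pruning Problem

Let $x_1,\dots,x_n$ be arbitrary examples. Their hidden labels are $y_j=f^*(x_j)$, where $f^*$ is an unknown member of a known class $\mathcal F$ of $\{0,1\}$-valued functions. The observed labels $s_j$ come from independent flips, with probability $\rho_1$ when $y_j=1$ and $\rho_0$ when $y_j=0$. We assume
$$\lambda_*:=1-\rho_0-\rho_1>0 .$$
Let $\mathcal F_n\subseteq\{0,1\}^n$ be the set of labelings of the sample by $\mathcal F$. For two labelings, $f\triangle f'$ denotes the set of indices where they differ.

**Exactness.** A possibly randomized pruning rule is *$(B,\delta)$-exact* if, for all examples and all $f^*\in\mathcal F$, with probability at least $1-\delta$ it removes every $j$ with $s_j\ne y_j$ and at most $B$ other indices.

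**Star number** (Hanneke and Yang, 2015). Points $u_1,\dots,u_m$ form a *star* if there are $f_0,\dots,f_m\in\mathcal F$ such that, on these points, $f_a$ differs from $f_0$ exactly at $u_a$. The star number $\sigma$ is the largest size of a star. A shattered set is a star, so the VC dimension is at most $\sigma$.

Thresholds on the line have $\sigma=2$, parities on $d$ bits have $\sigma=d$, and halfplanes have $\sigma=\infty$. Our upper bound uses only stars within the sample.

**Goal 1** is a $(B,\delta)$-exact rule with $B$ small and independent of $n$. **Goal 2** is to show that no rule does much better.

## 3 Star Pruning

Fix $1\le\sigma<\infty$ and $0<\delta\le1/100$. The algorithm takes numbers $\lambda>0$, $\tau$, $\hat\rho_0$, $\hat\rho_1$ that do not depend on $s$, and sets
$$M=\frac{\sigma\ln(1/\delta)}{\lambda^2},\qquad \kappa=e^{-\sqrt{\ln M\,\ln\ln M}},\qquad \varepsilon=\frac{\lambda\kappa}{10},\qquad \theta=\varepsilon\lambda .$$
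We require
$$\rho_0\le\tau-\frac\lambda2,\qquad 1-\rho_1\ge\tau+\frac\lambda2,\qquad |\hat\rho_b-\rho_b|\le3\varepsilon\quad(b=0,1).\tag{1}$$
Then $\lambda\le\lambda_*$ and $1/M\le\kappa\le1/2$. When the rates are known, take $\lambda=\lambda_*$, $\tau=\rho_0+\lambda/2$ and $\hat\rho_b=\rho_b$.

Throughout, $M^{1+o(1)}$ stands for $M\exp(C\sqrt{\ln M\ln\ln M})$ with an absolute constant $C$. All proofs are in the Appendix.

### 3.1 A First Guess

The following is a finite form of Hanneke and Yang's bound on the disagreement coefficient.

**Lemma 1.** *Let $f_0\in\mathcal F_n$ and let $k\ge1$ be an integer. The union of the sets $f\triangle f_0$ of size at most $k$, with $f\in\mathcal F_n$, has at most $e\sigma k$ elements.*

Draw a labeling $c\in\mathcal F_n$ with
$$P(c\mid s)\propto\exp\Big(\varepsilon\sum_j c_j(s_j-\tau)\Big).\tag{2}$$
This is the exponential mechanism of McSherry and Talwar (2007). Let $h_*=y\triangle c$ be its hidden set of mistakes.

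**Lemma 2.** *There is an integer $\ell\ge2$, determined by $\sigma,\lambda,\delta$, such that $\ell=O(M\kappa^{-1}\ln M)$ and $P(|h_*|>\ell)\le\delta/4$.*

Define the candidate mistake sets and their union by
$$\mathcal H=\{f\triangle c: f\in\mathcal F_n,\ |f\triangle c|\le\ell\},\qquad \Omega=\bigcup_{h\in\mathcal H}h,\qquad N=|\Omega|\le e\sigma\ell .$$
Removing $\Omega$ and all examples that disagree with $c$ is already exact, but its cost is quadratic in $\sigma$. We will keep most of $\Omega$. If $\Omega$ is empty, the sets $D$ and $U$ below are taken to be empty.

### 3.2 Testable Examples

We may trust $c_i$ if a mistake at $i$ would force a visible concentration of mistakes somewhere. Put
$$w(h,T)=\exp\big(\theta(|h\cap T|-\kappa|T|)\big),\qquad A=32N^2/\delta^2 .$$
For $D\subseteq\Omega$, call $i\in\Omega\setminus D$ *$D$-testable* if some distribution $\nu$ on subsets of $\Omega\setminus D$ satisfies
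$$E_{T\sim\nu}\,w(h,T)\ge A\qquad\text{for every }h\in\mathcal H\text{ containing }i.\tag{3}$$
Fix one such distribution $\nu_{i,D}$. For all other $i\in\Omega$, let $\nu_{i,D}$ be the point mass at $\emptyset$. These choices depend on the labels only through $c$.

**Lemma 3.** *For every $c$ and every $D\subseteq\Omega$, at most $M^{1+o(1)}$ indices of $\Omega\setminus D$ fail to be $D$-testable.*

This is the combinatorial step. If $i$ is not testable, the candidate mistake sets through $i$ are dispersed. A sparse random set that contains $i$ then has a good chance of meeting one of them in $i$ alone. Many untestable indices would therefore produce a large star.

### 3.3 Setting Examples Aside

A test for $i$ can raise an alarm because of mistakes unrelated to $i$. We would like to set those mistakes aside and test again. But this may have to be repeated many times, and there are no new labels. We therefore draw the outcome of the whole process at once.

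Let $K$ be the Markov kernel on subsets of $\Omega$ that moves from $D$ to $D\cup T$, where $i$ is uniform in $\Omega$ and $T\sim\nu_{i,D}$. Define
$$\mu=\sum_{t\ge0}2^{-t-1}K^t(\emptyset,\cdot),\qquad\text{so that}\qquad \mu(\emptyset)\ge\tfrac12,\quad \mu K\le2\mu.\tag{4}$$
Measure the evidence of a mistake by
$$\zeta_j=\mathbf 1[s_j\ne c_j]-\hat\rho_{c_j}-5\varepsilon,\qquad \zeta(T)=\sum_{j\in T}\zeta_j .$$
Draw $D$ with
$$P(D\mid s,c)=\frac{\mu(D)e^{\varepsilon\zeta(D)}}{Z},\tag{5}$$
where $Z$ is the normalizer. The *uncertain set* is
$$U=D\cup\{i\in\Omega\setminus D: i\text{ is not }D\text{-testable}\}.$$

Neither draw depends strongly on any one label. As in the use of differential privacy for adaptive data analysis (Dwork et al., 2015), the same labels can then be used again.

**Lemma 4.** *Given $c$, $D$ and all labels other than $s_j$, the mean of $s_j$ is within $\varepsilon/2$ of its unconditional mean. Consequently, for every $T\subseteq\Omega$,*
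$$E\big[e^{-\varepsilon\zeta(T)}\mid c,D\big]\le\frac1{w(h_*,T)},\tag{6}$$
$$E\big[e^{\varepsilon\zeta(T)}\mid c,D\big]\le\exp\big(\varepsilon\lambda_*|h_*\cap T|-\varepsilon^2|T|\big).\tag{7}$$

**Lemma 5.** *Condition on any $c$ with $|h_*|\le\ell$. Each of the following fails with probability at most $\delta/4$:*
$$h_*\subseteq U,\qquad\qquad |D|\le\frac{\lambda_*\ell}{\varepsilon}+\frac{\ln(8/\delta)}{\varepsilon^2}.$$

### 3.4 The Algorithm in Brief

> **Algorithm 1: Star Pruning**
>
> **Input:** examples, noisy labels $s$, the class $\mathcal F$, and parameters satisfying (1).
>
> **Part 1. Guess.** Draw $c$ from (2).
>
> **Part 2. Locate the uncertainty.** Draw $D$ from (5) and form $U$.
>
> **Part 3. Prune.** Keep $j$ if and only if $j\notin U$ and $s_j=c_j$.

The algorithm never evaluates an individual test. If a test could find strong evidence outside $D$, then (5) would have preferred a larger set to $D$.

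Part 3 is a removal by rank. Give $j$ the score $g_j=1/2$ on $U$ and $g_j=c_j$ elsewhere. We keep the observed positives of score $1$ and the observed negatives of score $0$. When $h_*\subseteq U$, this score range separates the examples outside $U$.

### 3.5 Guarantees

**Theorem 6.** *Suppose the noise rates are known, and take $\lambda=\lambda_*$. With probability at least $1-\delta$, we have $|U|\le M^{1+o(1)}$ and $c_j=y_j$ for every $j\notin U$. Thus Star Pruning is $(B,\delta)$-exact for every $n$, with*
$$B=M\exp\big(C\sqrt{\ln M\ln\ln M}\big),\qquad M=\frac{\sigma\ln(1/\delta)}{(1-\rho_0-\rho_1)^2}.$$

Unknown rates can be estimated by counting disagreements with $c$, in the manner of the confident counts of Northcutt et al. (2017).

**Corollary 7.** *Suppose only bounds $\bar\rho_b\ge\rho_b$ are known, with $\lambda:=1-\bar\rho_0-\bar\rho_1>0$. Define $M$ with this $\lambda$. Then there is an $(M^{1+o(1)}/\lambda,\ \delta)$-exact rule.*

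**Corollary 8.** *Suppose the rates are known and the training examples and a test example are i.i.d. There is a randomized predictor that gives a wrong test label with probability at most $2\delta$ and abstains with probability at most $M^{1+o(1)}/n$. Both probabilities include the draw of the training set.*

## 4 Lower Bounds and Comparison

The loss in Theorem 6 is nearly necessary for each individual class.

**Theorem 9.** *For every $\rho>0$ there are $c_\rho,\delta_\rho>0$ with the following property. Let $2\le\sigma\le\infty$, $\rho_0,\rho_1\ge\rho$ and $\delta\le\delta_\rho$. Every $(B,\delta)$-exact rule has*
$$B\ge c_\rho\min\Big\{n,\ \frac{\sigma\ln(1/\delta)}{(1-\rho_0-\rho_1)^2}\Big\}.$$
*This holds even if the rule knows the rates and only has to succeed, for each distribution, with probability $1-\delta$ over an i.i.d. sample.*

At fixed positive noise rates and fixed small $\delta$, there are therefore two regimes. A class with finite star number can be cleaned at a cost bounded in $n$. Every other class, including halfplanes, requires the loss of a constant fraction of the sample in the worst case.

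We next compare with disagreement-based pruning. Let $\mathrm{err}(f)$ count the disagreements of $f$ with $s$. A *slack rule* chooses $t\ge0$, possibly from the data. It keeps $j$ exactly when every $f\in\mathcal F$ with $\mathrm{err}(f)\le\min\mathrm{err}+t$ agrees with $s_j$.

**Proposition 10.** *Let $\rho_0=\rho_1=1/4$ and $\delta<1/5$. For every large multiple $m$ of $8$, there are a class with $\sigma\le2m+1$ and a sample on which every $(B,\delta)$-exact slack rule has $B\ge m^2/16$.*

On the same sample, for fixed $\delta$, Star Pruning loses $m^{1+o(1)}$ correct examples.

## 5 Discussion

The star number was known to measure how often a learner must abstain when its labels are perfect. Our results show that nearly the same number of examples remains uncertain when a constant fraction of the labels is flipped at random.

Three limitations remain.

1. The result is information-theoretic. For parities, an efficient exact rule with our guarantee, followed by Gaussian elimination, would solve learning parity with noise. A general efficient version is therefore unlikely.
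2. We do not know whether the factor $\exp(C\sqrt{\ln M\ln\ln M})$ can be made polylogarithmic.
3. We assume that the target lies in $\mathcal F$ and that the noise is class-conditional. Inequality (6) uses the second assumption, and the proof does not cover arbitrary example-dependent rates.

# Appendix

## A Proofs

Besides textbook facts, we use one published result. It originates with Alweiss et al. (2021), and this form follows from Theorem 1.1 of Frankston et al. (2021).

**Spread Lemma.** *There is an absolute constant $C_0\ge2$ with the following property. Let $\ell\ge2$ and $r=C_0\ln\ell$. Let $h$ be a random subset of a finite set $V$, with $|h|\le\ell$ always and $P(T\subseteq h)\le r^{-|T|}$ for all $T\subseteq V$. Then a uniformly random subset of $V$ contains some set in the support of $h$ with probability at least $1/2$.*

We use the star number through the following fact. For $f_0\in\mathcal F_n$ and any index set $S$,
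$$\big|\{i\in S:\ (f\triangle f_0)\cap S=\{i\}\text{ for some }f\in\mathcal F_n\}\big|\le\sigma,\tag{A.1}$$
because the indices counted form a star.

### A.1 Proof of Lemma 1

For each $i$ in the union, fix a set $h_i=f\triangle f_0$ that contains $i$ and has size at most $k$. Include each index in $S$ independently with probability $1/k$. Then
$$P(h_i\cap S=\{i\})\ge\frac1k\Big(1-\frac1k\Big)^{k-1}\ge\frac1{ek}.$$
Sum over $i$ and apply (A.1). ∎

### A.2 Proof of Lemma 2

Let $f\in\mathcal F_n$ have $|f\triangle y|=k$. For $j\in f\triangle y$, the variable $(f_j-y_j)(s_j-\tau)$ lies in an interval of length one. By (1), its mean is at most $-\lambda/2$. The normalizer in (2) is at least the weight of $y$, so Hoeffding's lemma gives
$$P(c=f)\le E\exp\Big(\varepsilon\sum_j(f_j-y_j)(s_j-\tau)\Big)\le e^{-k(\varepsilon\lambda/2-\varepsilon^2/8)}\le e^{-\theta k/4}.$$

By Lemma 1, all such $f$ agree with $y$ outside one set of at most $e\sigma k$ indices. The VC dimension is at most $\sigma$, so Sauer's lemma bounds their number by $(e\sigma k+1)^\sigma\le(4\sigma k)^\sigma$. This is at most $e^{\theta k/8}$ once $k\ge C'\sigma\theta^{-1}\ln(\sigma/\theta)$, for an absolute constant $C'$. For $\ell$ above that value,
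$$P(|h_*|>\ell)\le\sum_{k>\ell}e^{-\theta k/8}\le\frac8\theta e^{-\theta\ell/8}.$$
Hence $\ell=O\big(\theta^{-1}(\sigma\ln(\sigma/\theta)+\ln(1/\delta))\big)$ suffices. Since $\theta^{-1}=10/(\lambda^2\kappa)$ and $\sigma/\theta\le10M^2$, this is $O(M\kappa^{-1}\ln M)$. ∎

### A.3 Proof of Lemma 3

Put
$$q=1+\Big\lceil\frac{\ln\ell}{\ln(1/\kappa)}\Big\rceil,\qquad r=C_0\ln\ell,\qquad t=\frac{\theta}{9\ln A},\qquad \beta=t\,r^{-q}.$$
Let $S$ contain each element of $\Omega\setminus D$ independently with probability $\beta$. Let $W$ be an independent uniformly random subset of $\Omega$, and set $S'=S\setminus W$.

Fix an untestable $i\in\Omega\setminus D$ and write $V=\Omega\setminus(D\cup\{i\})$. We will show that
$$P\big(h\cap S'=\{i\}\text{ for some }h\in\mathcal H\big)\ge\beta/8.\tag{A.2}$$

**Step 1: duality.** Since no $\nu$ satisfies (3), the minimax theorem for finite games gives a distribution $Q$ on $\{h\in\mathcal H:i\in h\}$ such that
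$$E_{h\sim Q}\,e^{\theta|h\cap T|}\le A\,e^{\theta\kappa|T|}\qquad\text{for all }T\subseteq V.\tag{A.3}$$
This parallels Talagrand's (2010) duality between fractional covers and spread measures. However, (A.3) is too weak for a direct use of the Spread Lemma.

**Step 2: repeated intersections.** Draw $h_1,\dots,h_q$ independently from $Q$. Put
$$I_a=V\cap h_1\cap\dots\cap h_a,\qquad m_a=\ln Ee^{\theta|I_a|}.$$
Apply (A.3) with $T=I_{a-1}$, followed by Jensen's inequality. For $a\ge2$,
$$m_a\le\ln A+\ln Ee^{\theta\kappa|I_{a-1}|}\le\ln A+\kappa m_{a-1}.$$
We have $m_1\le\ell$, $\kappa\le1/2$ and $\kappa^{q-1}\ell\le1$. Therefore $m_q\le2\ln A+1\le3\ln A$. By Jensen's inequality again,
$$E(1+t)^{|I_q|}\le Ee^{t|I_q|}\le e^{m_qt/\theta}\le e^{1/3}<\tfrac32 .$$
Expanding the left side over the subsets of $I_q$ yields
$$\sum_{\emptyset\ne T\subseteq V}t^{|T|}\,Q(T\subseteq h)^q\le\tfrac12.\tag{A.4}$$

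**Step 3: sampling makes $Q$ spread.** Call a nonempty $T\subseteq V$ *heavy* if $Q(T\subseteq h)>r^{-|T|}$. A heavy set satisfies
$$P(T\subseteq S)=t^{|T|}r^{-q|T|}\le t^{|T|}Q(T\subseteq h)^q .$$
By (A.4), with probability at least $1/2$ the set $S\cap V$ contains no heavy set.

For such an $S$, the random set $h\cap S\cap V$ with $h\sim Q$ satisfies the hypothesis of the Spread Lemma. With probability at least $1/2$ over $W$, some $h$ in the support of $Q$ then has $h\cap S\cap V\subseteq W$. This says that $h\cap S'\cap V=\emptyset$.

These events depend only on $S\cap V$ and $W\cap V$. They are independent of the event $i\in S'$, which has probability $\beta/2$. This proves (A.2).

**Step 4: counting.** The law of $S'$ does not depend on $i$. Sum (A.2) over the untestable indices and apply (A.1) with $f_0=c$. Their number is at most
$$\frac{8\sigma}{\beta}=\frac{720\,\sigma\,r^q\ln A}{\lambda^2\kappa}.$$
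Here $\ln\ell$ and $\ln N$ are $O(\ln M)$. Hence
$$\ln A=O\big(\ln M\cdot\ln(1/\delta)\big),\qquad q=O\big(\sqrt{\ln M/\ln\ln M}\big),\qquad \ln r=O(\ln\ln M),$$
and the count is $M^{1+o(1)}$. ∎

### A.4 Proof of Lemma 4

Changing $s_j$ from $0$ to $1$ multiplies each weight in (2) by a factor in $[1,e^\varepsilon]$, and does the same to the normalizer. So $P(c\mid s)$ changes by a factor in $[e^{-\varepsilon},e^\varepsilon]$. For fixed $c$, the measure $\mu$ does not depend on $s$. The same argument, applied to $\mathbf 1[s_j\ne c_j]$, gives the same bound for (5).

By Bayes' rule, conditioning on $c$, $D$ and the other labels shifts the log-odds of $s_j$ by at most $2\varepsilon$. The logistic function is $1/4$-Lipschitz, so the mean moves by at most $\varepsilon/2$. If $s_j$ is deterministic, its mean does not move.

Now fix $b\in\{0,1\}$. The unconditional probability of $s_j\ne b$ is $\rho_b$ if $y_j=b$. Otherwise it is $1-\rho_{1-b}=\rho_b+\lambda_*$. Together with (1), this gives
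$$-8.5\,\varepsilon\ \le\ E\big[\zeta_j\mid c,D,(s_k)_{k\ne j}\big]-\lambda_*\mathbf 1[j\in h_*]\ \le\ -1.5\,\varepsilon .$$
By averaging, the same bounds hold given $c$, $D$ and any subset of the other labels.

Each $\zeta_j$ lies in an interval of length one. Apply Hoeffding's lemma conditionally to the elements of $T$, one at a time, to get
$$E[e^{-\varepsilon\zeta(T)}\mid c,D]\le\exp\big(-\varepsilon\lambda_*|h_*\cap T|+(8.5+\tfrac18)\varepsilon^2|T|\big),$$
$$E[e^{\varepsilon\zeta(T)}\mid c,D]\le\exp\big(\varepsilon\lambda_*|h_*\cap T|-(1.5-\tfrac18)\varepsilon^2|T|\big).$$
The second line implies (7). The first implies (6), because $\varepsilon\lambda_*\ge\theta$ and $\theta\kappa=10\varepsilon^2$. ∎

### A.5 Proof of Lemma 5

All expectations are conditional on $c$. By assumption $h_*\in\mathcal H$, so $h_*\subseteq\Omega$. For $i\in\Omega$ define
$$R_i=E_{T\sim\nu_{i,D}}\,e^{\varepsilon\zeta(T)}>0 .$$

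**The $R_i$ are small on average.** The sets $T$ are disjoint from $D$, so $\zeta(D)+\zeta(T)=\zeta(D\cup T)$. For every $s$, (4) and (5) give
$$E\Big[\frac1N\sum_{i\in\Omega}R_i\ \Big|\ s\Big]=\frac1Z\sum_{D'}(\mu K)(D')\,e^{\varepsilon\zeta(D')}\le2.\tag{A.5}$$

**A missed mistake makes $R_i$ large.** Fix $D$, which determines $U$, and let $i\in h_*\setminus U$. Then $i$ is $D$-testable. Writing $\nu=\nu_{i,D}$, we have $a:=E_\nu w(h_*,T)\ge A$. By Cauchy–Schwarz,
$$a^2\le R_i\cdot E_\nu\big[w(h_*,T)^2e^{-\varepsilon\zeta(T)}\big].$$
Divide by $a^2R_i$, take expectations given $D$, and use (6):
$$E[1/R_i\mid D]\le a^{-2}E_\nu w(h_*,T)=1/a\le1/A.\tag{A.6}$$

Combining (A.5) and (A.6) by Cauchy–Schwarz,
$$E|h_*\setminus U|\le\Big(E\sum_{i\in\Omega}R_i\Big)^{1/2}\Big(E\sum_{i\in h_*\setminus U}\frac1{R_i}\Big)^{1/2}\le\sqrt{\frac{2N^2}{A}}=\frac\delta4 .$$
Markov's inequality proves the first claim.

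**The size of $D$.** We have $Z\ge\mu(\emptyset)\ge1/2$. Using (7), averaged over $D$,
$$P(|D|>m)\le2\sum_{|T|>m}\mu(T)\,Ee^{\varepsilon\zeta(T)}\le2\exp(\varepsilon\lambda_*\ell-\varepsilon^2m).$$
The right side equals $\delta/4$ at $m=\lambda_*\ell/\varepsilon+\varepsilon^{-2}\ln(8/\delta)$. ∎

### A.6 Proof of Theorem 6

By Lemmas 2 and 5, with probability at least $1-3\delta/4$ we have $h_*\subseteq U$ and
$$|D|\le\frac{10\ell}{\kappa}+\frac{100\ln(8/\delta)}{\lambda^2\kappa^2}\le M^{1+o(1)}.$$
Lemma 3 bounds $|U\setminus D|$. On this event, every kept example has $s_j=c_j=y_j$, and every correctly labeled example outside $U$ is kept. ∎

### A.7 Proof of Corollary 7

Take $\tau=\bar\rho_0+\lambda/2$ and draw $c$ from (2), which does not use $\hat\rho$. Put
$$X_b=\{j:c_j=b\},\qquad n_0=\ell/\varepsilon+\varepsilon^{-2}\ln(1/\delta).$$
If $|X_b|<n_0$, delete $X_b$ from every member of $\mathcal H$ and add it to the final uncertain set. The value $\hat\rho_b$ is then unused. Otherwise, let $\hat\rho_b$ be the fraction of $j\in X_b$ with $s_j\ne b$, rounded to the nearest multiple of $\varepsilon$. Continue with Part 2.

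First consider running this modified rule with a *fixed* pair $(\hat\rho_0,\hat\rho_1)$ satisfying (1). The deletions depend only on $c$, so Lemmas 3–5 apply to the remaining indices. With probability at least $1-\delta$, the uncertain set contains $h_*$ and has size at most
$$2n_0+\ell/\varepsilon+\varepsilon^{-2}\ln(8/\delta)+M^{1+o(1)}\le M^{1+o(1)}/\lambda .$$

Next, condition on a $c$ with $|h_*|\le\ell$ and suppose $|X_b|\ge n_0$. The error of $\hat\rho_b$ has four sources:

- The mistakes of $c$ contribute at most $\ell/n_0\le\varepsilon$.
- Conditioning contributes at most $\varepsilon/2$, by Lemma 4.
- Rounding contributes at most $\varepsilon/2$.
- The martingale fluctuation exceeds $\varepsilon$ with probability at most $2e^{-2\varepsilon^2n_0}\le2\delta^2$, by Azuma–Hoeffding.

So the estimates that are used satisfy (1), except with probability at most $\delta/4+4\delta^2\le\delta$.

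At most $49$ pairs of multiples of $\varepsilon$ satisfy (1). A union bound over these fixed pairs bounds the total failure probability by $50\delta$. Replace $\delta$ by $\delta/50$. ∎

### A.8 Proof of Corollary 8

Consider $n+1$ i.i.d. noisy examples, and independently replace each label by a fair coin with probability $1/2$. The new noise rates are $\rho_b/2+1/4$, with gap $\lambda_*/2$. Run Star Pruning on the examples in random order, and let $B'$ be the bound of Theorem 6 for these rates.

Abstain on the last example if it lies in $U$ and $|U|\le B'$. Otherwise predict its value under $c$. The prediction is wrong with probability at most $\delta$. By symmetry, abstention has probability at most $B'/(n+1)$.

Now condition on the last label having been replaced by a coin. This at most doubles both probabilities, and the conditioned experiment can be run without the test label. ∎

### A.9 Proof of Theorem 9

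Put $L=\ln(\rho/\sqrt{2\delta})$. Choose $\delta_\rho$ so that $L\ge\max\{4/\rho^2,\ \frac14\ln(1/\delta)\}$ for all $\delta\le\delta_\rho$. Define
$$b=\min\Big\{n,\frac{\rho^2L}{4\lambda_*^2}\Big\}\ge1,\qquad k=\min\{\sigma-1,\lfloor n/b\rfloor\}\ge1 .$$
Take a star $u_1,\dots,u_{k+1}$ with center $f_0$ and witnesses $f_a$. Give mass $b/n$ to each of $u_1,\dots,u_k$ and the remaining mass to $u_{k+1}$. Let $P_a$ be the law of the experiment with target $f_a$. By permuting its input at random, we may assume that the rule treats indices symmetrically.

Fix $1\le a\le k$. Let $N_a$ count the copies of $u_a$, so $EN_a^2\le b^2+b\le2b^2$. Under any target, Cauchy–Schwarz gives
$$E\big[N_a\mathbf 1[\text{the rule fails}]\big]\le b\sqrt{2\delta}.\tag{A.7}$$

Let $G$ be the event that the first example is $u_a$ with observed label $f_0(u_a)$. It has probability at least $\rho b/n$ under both $P_a$ and $P_0$. Let $p$ and $p'$ be the probabilities, given $G$, that this example is kept under $P_a$ and $P_0$ respectively.

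Under $P_a$, such an example is mislabeled and is kept only when the rule fails. Symmetry and (A.7) give $\rho bp\le b\sqrt{2\delta}$, so $p\le e^{-L}$.

The two label distributions at $u_a$ have $\chi^2$-divergence at most $\lambda_*^2/\rho^2$. The other $n-1$ examples are independent of $G$, so the Kullback–Leibler divergence between their laws under $P_0$ and $P_a$ is at most $b\lambda_*^2/\rho^2\le L/4$. Data processing gives $p'L\le L/4+\ln2$. Since $L\ge4$, we get $p'\le1/2$.

Under $P_0$, the expected number of correct examples removed at $u_1,\dots,u_k$ is therefore at least $\rho kb/2$. By (A.7), it is at most
$$B+kb\sqrt{2\delta}=B+\rho kb\,e^{-L}\le B+\rho kb/4 .$$
Thus $B\ge\rho kb/4$. Finally, $kb\ge\frac12\min\{n,\ \sigma\rho^2L/(4\lambda_*^2)\}$ and $L\ge\frac14\ln(1/\delta)$. ∎

### A.10 Proof of Proposition 10

Use the domain $\{u_0,\dots,u_m,v_1,\dots,v_m\}$. Let $\mathcal F$ consist of all $f$ for which $f(u_0)=0$ implies $f(u_1)=\dots=f(u_m)=0$. The domain has $2m+1$ points, so $\sigma\le2m+1$. The sample contains each $u_a$ once and each $v_a$ exactly $m/8$ times. The target is identically zero.

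Consider the event that $u_0$ is flipped, at least $m/8$ of $u_1,\dots,u_m$ are flipped, and at least half of all the copies of $v_1,\dots,v_m$ are not flipped. Its probability tends to $1/4$ as $m\to\infty$. On this event there are two cases.

- **$t<m/8$.** Every $f$ with $f(u_0)=0$ exceeds the minimum error by more than $t$. The mislabeled example $u_0$ is therefore kept.
- **$t\ge m/8$.** Changing an error minimizer at one $v_a$ raises its error by at most $t$. Every copy of every $v_a$ is therefore removed, including at least $m^2/16$ correct examples.

If $B<m^2/16$, the rule fails on this event, whose probability exceeds $1/5$ for large $m$. ∎
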